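\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[left=2cm, right=2cm, top=2.8cm, bottom=2.5cm]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[2]{\|#1\|_{(#2)}}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{0.5\baselineskip \@plus 1ex \@minus .2ex}{-1em}{\normalfont\normalsize\itshape\bfseries}}
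\makeatother

\begin{document}
\title[Speed of convergence to quasi-stationarity in L\'evy networks]{The $1/t$ speed of convergence to quasi-stationarity\\ in generic light-tailed L\'evy fluid networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We condition a L\'evy-driven fluid network of any size on the event that prescribed stations stay busy up to time $t$. The netput is light-tailed and has a density component. The routing is arbitrary for subordinator input or for netput with a nondegenerate Gaussian part, and feed-forward otherwise. For almost every drift, we prove that the stations which the conditioning does not overload converge to a quasi-stationary distribution in total variation at speed exactly $1/t$. This holds, with the same second-order measure, for all sufficiently light-tailed initial laws from which high workloads can be reached. For exceptional drifts the speed can be $t^{-a}$, with any $a\in(1/2,1)$.
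\end{abstract}
\maketitle

\section{Introduction}
The object of this paper is a network of $d$ fluid queues driven by a $d$-dimensional L\'evy process $X$. A fraction $p_{ij}$ of the output of station $i$ is sent to station $j$. The matrix $P=(p_{ij})$ is substochastic, with zero diagonal and spectral radius less than one. With $R:=I-P^\top$, the workload vector is
\begin{equation}\label{workload}
Q(t)=x+X(t)+RL(t)\in\RR_+^d,
\end{equation}
where each $L_i$ starts from zero, is nondecreasing, and increases only when $Q_i=0$. This model contains the fluid networks of Kella and Whitt \cite{KW} and the reflected Brownian motions of Harrison and Reiman \cite{HR}.

Fix a nonempty set $\cS$ of stations and define its {\it busy period}
\[
T:=\inf\{t\ge0:\ Q_i(t)=0\text{ for some }i\in\cS\}.
\]
The basic case is that of a single station. The stations outside $\cS$ may empty and refill any number of times before $T$. We ask whether the law of $(Q(0),Q(t))$ given $T>t$ has a limit, called the Yaglom limit, and above all how fast this limit is approached.

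For one queue the limit is classical. It was found by Iglehart \cite{Ig} for random walks, by Mart\'inez and San Mart\'in \cite{MSM} for Brownian motion, by Kyprianou and Palmowski \cite{KP} for L\'evy processes, and by Mandjes et al.\ \cite{MPR} for a queue started in stationarity. Polak and Rolski \cite{PR} showed that the speed is $1/t$ for the $M/M/1$ queue and for Brownian motion, and conjectured that this is a general phenomenon. Palmowski and Vlasiou \cite{PV} proved it for spectrally one-sided netput under an analyticity condition, by expanding an explicit Laplace transform at its branch point. They called the coefficient of $1/t$ the {\it second-order quasi-stationary measure}. Their paper is our starting point. O\c{c}afrain \cite{Oc} later treated general initial laws for Brownian motion. All these processes lie outside the criteria for exponential convergence, such as those of \cite{CV}.

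Less is known in higher dimensions. For free random walks killed outside a cone, the leading term is due to Denisov and Wachtel \cite{DW}, and Duraj \cite{Du} deduced a Yaglom limit for lattice walks with drift. See \cite{PPS} for nonlattice walks and \cite{GR} for Brownian motion. Further terms, which involve polyharmonic functions, have been obtained for Brownian motion in cones \cite{CFR}, for walks on the half-line \cite{DTW}, and for certain solvable walks in the quadrant \cite{ENR}. None of these models has reflection. For networks, busy periods have been analysed by exact formulas in series and tree structures \cite{Ma,DDR}, and asymptotically under heavy tails \cite{FMY}. We know of no earlier result on the speed of convergence to quasi-stationarity in a general network.

Our main result, Theorem~\ref{main}, extends the $1/t$ law to networks. We assume light tails, a density component, and one of the following: subordinator input, a nondegenerate Gaussian part, or feed-forward routing. We also exclude a Lebesgue-null set of drifts. A convex program then determines which stations are overloaded by the conditioning; these grow linearly. For the set $\cI$ of all other stations we prove that, in total variation,
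\begin{equation}\label{speed}
\lim_{t\to\infty}t\,\big(\PP_\nu(Q_\cI(t)\in\cdot\mid T>t)-\mu\big)=\xi\neq0 .
\end{equation}
Here $\nu$ is any sufficiently light-tailed initial law from which high workloads can be reached before $T$, and neither $\mu$ nor $\xi$ depends on $\nu$. We also obtain the joint expansion with $Q(0)$ and the tail $\PP_\nu(T>t)\sim ct^{-\alpha}e^{-\lambda t}$. The exponent $\alpha$ is given by a Dirichlet eigenvalue of a spherical simplex. It depends on the network and can be irrational.

That the speed is nevertheless universal is a consequence of convexity. During a long busy period some stations become critically loaded, and they move like a Brownian excursion in a convex cone. The radial part of this motion produces a correction of order $1/t$. The angular part, coupled with the error of the Brownian approximation, produces corrections of order at most $t^{-(1+g)/2+\eps}$, where $g$ is a spectral gap of the cone. We show that $g>1$, so the radial term always dominates. The null set of drifts cannot be removed: in Example~\ref{ex:slow} the speed is $t^{-a}$ with an arbitrary $a\in(1/2,1)$.

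No explicit transform is available for general routing. We instead compare the network with Brownian motion on one time scale, and iterate the comparison over all scales, both forwards from time $0$ and backwards from time $t$. This kind of iteration is borrowed from homogenization \cite{AL} and from renormalization for parabolic equations \cite{BKL}. The reduction to the critical stations is the bottleneck reduction of Chen and Mandelbaum \cite{CM}.

Section~\ref{prel} contains the assumptions and the known facts that we use. Section~\ref{results} states an expansion of the killed transition kernel and derives the main theorem from it. The expansion is proved in Section~\ref{proofs}, and Section~\ref{examples} is devoted to examples.

\section{Preliminaries}\label{prel}
Inequalities between vectors are coordinatewise, and $\one$ is a vector of ones. Subvectors and submatrices are written $x_\cA$ and $R_{\cA\cA'}$. For a signed measure, $\|\cdot\|$ is the total mass of its variation. Positive constants $c,C$ may change from line to line.

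\paragraph{The reflection map}
We use the following facts; see \cite[Theorem~7.2]{CY} and \cite{KW}.
\begin{enumerate}[label=(R\arabic*)]
\item For each c\`adl\`ag input $x+X$, problem \eqref{workload} has a unique solution. The regulator $L$ is the least nonnegative nondecreasing function for which $x+X+RL\ge0$, and
$L_i(t)=\sup_{s\le t}\big((P^\top L)_i(s)-x_i-X_i(s)\big)^+$.
\item The map from the input to $(Q,L)$ is Lipschitz in the supremum norm on $[0,t]$, with a constant independent of $t$.
\item Adding a nonnegative nondecreasing function to the input can only increase $Q$.
\end{enumerate}
The {\it subnetwork} $\cA$ is the network with netput $X_\cA$ and matrix $R_{\cA\cA}$. The same facts hold for it, and $R_{\cA\cA}^{-1}\ge I$.

\paragraph{Assumptions}
Let $\psi(\vartheta):=\log\EE e^{\vartheta\cdot X(1)}$ and
\[
\Theta:=\{\vartheta\in\RR_+^d:\ \vartheta_i\le(P\vartheta)_i\text{ for all }i\notin\cS\}.
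\]
Our light-tail condition is the network version of the one in \cite{PV}.
\begin{enumerate}[label=(A\arabic*)]
\item $\psi$ attains its minimum over $\Theta$ at a point $\theta$ in the interior of $\{\psi<\infty\}$, and $\lambda:=-\psi(\theta)>0$.
\end{enumerate}
Put $\kappa:=P\theta-\theta=-R^\top\theta$ and $m:=\nabla\psi(\theta)$. There are $v,\ell\in\RR_+^d$ such that
\begin{equation}\label{kkt}
m+R\ell=v,\qquad \ell_\cS=0,\qquad v_i\theta_i=\ell_i\kappa_i=v_i\ell_i=0\quad\text{for all }i.
\end{equation}
Indeed, apart from $v_i\ell_i=0$ these are the Karush--Kuhn--Tucker conditions. Choose multipliers with $\sum_i\ell_i$ minimal. If $v_i\ell_i>0$, then $\theta_i=(P\theta)_i=0$, so $\theta_j=0$ whenever $p_{ij}>0$. Decreasing $\ell_i$ slightly then gives new multipliers, a contradiction.

The pair $(vt,\ell t)$ solves \eqref{workload} for the input $mt$, so it is unique. It divides the stations into {\it overloaded}, {\it underloaded} and {\it balanced} ones:
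\[
\cO:=\{i:v_i>0\},\qquad\cU:=\{i:\ell_i>0\},\qquad\cB:=\{i:v_i=\ell_i=0\}.
\]
Let $\cI:=\cB\cup\cU$ and $G:=-R_{\cB\cU}R_{\cU\cU}^{-1}\ge0$. From \eqref{kkt} we get $\theta_\cO=0$, $\theta_\cU=G^\top\theta_\cB$, and
\begin{equation}\label{algebra}
m_\cU=-R_{\cU\cU}\ell_\cU,\qquad m_\cB+Gm_\cU=0,\qquad\theta\cdot x=\theta_\cB\cdot(x_\cB+Gx_\cU).
\end{equation}
Since $\theta\ne0$, we have $k:=|\cB|\ge1$. The remaining assumptions are:
\begin{enumerate}[label=(A\arabic*),start=2]
\item $\theta_i>0$ for $i\in\cB$, and $\kappa_i>0$ for $i\in\cB\setminus\cS$.
\item The law of $X_\cB(1)+GX_\cU(1)$ has a nonzero absolutely continuous component. (It suffices that the law of $X(1)$ has one.)
\item Either (a) $X$ has a nondegenerate Gaussian part, or (b) $X$ is a subordinator plus a linear drift, or (c) $P$ is nilpotent.
\end{enumerate}
Condition (A2) is generic in the following sense.

\begin{lemma}\label{generic}
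For Lebesgue-almost every $b\in\RR^d$, every minimizer $\theta$ as in {\rm(A1)} for the netput $X(t)+bt$ satisfies {\rm(A2)}.
\end{lemma}
\begin{proof}
Fix the partition $(\cO,\cU,\cB)$, a station $i\in\cB$, and one of the two ways in which (A2) can fail at $i$. Then $\theta_{\cO'}=0$ and $(R^\top\theta)_{\cU'}=0$, where $(\cO',\cU')$ arises from $(\cO,\cU)$ by adding $i$ to one of the two sets. Since $R_{\cU'\cU'}$ is invertible, $\theta$ lies in a fixed linear space of dimension $k-1$. The pair $(v,\ell)$ lies in one of dimension $d-k$. With $\psi$ the exponent of $X$, the vector $b=v-R\ell-\nabla\psi(\theta)$ therefore lies in a smooth image of an open subset of $\RR^{d-1}$. There are finitely many such images.
\end{proof}

\paragraph{Change of measure}
Let $\tP$ have density $e^{\theta\cdot X(t)+\lambda t}$ with respect to $\PP$ on the events up to time $t$. Under $\tP$, the process $X$ is L\'evy with mean $m$ and $\tE e^{c|X(1)|}<\infty$, and (A3)--(A4) remain true. By \eqref{workload},
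\begin{equation}\label{tilt}
\EE_x[\varphi(Q(t));T>t]=e^{\theta\cdot x-\lambda t}\,\tE_x\big[M_t\,e^{-\theta\cdot Q(t)}\varphi(Q(t))\big],\qquad M_t:=e^{-\kappa\cdot L(t)}1_{\{T>t\}}.
\end{equation}
On $\{T>t\}$ we have $L_\cS(t)=0$, so (A2) gives
\begin{equation}\label{soft}
0\le M_t\le e^{-c|L_\cB(t)|}.
\end{equation}
Since $\theta_\cO=0$, both formulas also hold for the subnetwork $\cI$, with $\cS\cap\cI$ in place of $\cS$. We denote by $\cK_t$ the semigroup of this subnetwork under $\PP$, killed at the end of its busy period.

Let $\Sigma$ be the covariance matrix of $X_\cB(1)+GX_\cU(1)$ under $\tP$. It is invertible by (A3). We describe $x_\cI$ by the coordinates $(z,y)$, and introduce a cone $K\subset\RR^k$:
\[
z=z(x):=\Sigma^{-1/2}(x_\cB+Gx_\cU),\qquad y:=x_\cU,\qquad K:=\Sigma^{-1/2}(0,\infty)^k.
\]
For $x\ge0$ we have $z\in\overline K$ and $c|z|\le\theta\cdot x\le C|z|$.

\paragraph{Brownian motion in the cone}
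Let $e_j$ be orthonormal Dirichlet eigenfunctions of the spherical Laplacian on $K\cap\mathbb S^{k-1}$. Write their eigenvalues as $p_j(p_j+k-2)$, with $0<p_1<p_2\le\cdots$. If $k=1$ there is a single term, and we set $p_1=1$, $p_2=\infty$. Define
\[
p:=p_1,\qquad\alpha:=p+k/2,\qquad g:=\min(2,p_2-p).
\]
Let $u(z)$ be the positive multiple of $|z|^pe_1(z/|z|)$ with $\int_Ku^2e^{-|z|^2/2}dz=1$, and put
\[
\gamma_t(z):=t^{-\alpha}u(z)e^{-|z|^2/2t}.
\]
The transition density of standard Brownian motion killed outside $K$ is \cite[Lemma~1]{BS}
\begin{equation}\label{series}
q_t(z,w)=\frac{e^{-(|z|^2+|w|^2)/2t}}{t\,(|z||w|)^{k/2-1}}\sum_jI_{p_j+k/2-1}\Big(\frac{|z||w|}t\Big)\,e_j\Big(\frac z{|z|}\Big)e_j\Big(\frac w{|w|}\Big).
\end{equation}
We extend $u$ and $q_t$ by zero outside $K$, and also write $q_t$ for the associated kernel and operator. The Bessel functions in \eqref{series} satisfy $0\le\Gamma(\nu+1)(s/2)^{-\nu}I_\nu(s)-1\le s^2e^s$. The norms $\|e_j\|_\infty$ and the counting function of the $p_j$ grow polynomially. Hence
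\begin{equation}\label{smallz}
|q_1(z,w)-u(z)\gamma_1(w)|\le C|z|^{p+g}e^{-|w|^2/4},\qquad|z|\le1.
\end{equation}
By \eqref{series}, the radial part of the Doob transform by $u$ is a Bessel process of dimension $2\alpha$. This gives
\begin{equation}\label{caloric}
q_su=u,\quad q_s(|z|^2u)=(|z|^2+2\alpha s)u,\quad q_s\gamma_t=\gamma_{t+s}.
\end{equation}
Finally, $\int u\gamma_t=1$, $\int|z|^2u\gamma_t=2\alpha t$ and $\int\gamma_t^2=(2t)^{-\alpha}$.

\section{Main results}\label{results}
We first state the expansion of the killed kernel. Error terms for measures refer to the norm $\|\cdot\|$.

\begin{proposition}\label{expansion}
Assume {\rm(A1)--(A4)}. There exist probability measures $\mu$ and $\mu_t$ on $\RR_+^\cI$, a finite signed measure $\xi$ on $\RR_+^\cI$ of total mass zero, functions $h\ge0$ and $h_1$ on $\RR_+^d$, and a function $A(t)\sim t^{-\alpha}$, with the following properties.
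\begin{enumerate}[label=(\roman*)]
\item We have $g>1$. For every $\eps>0$ we have $h(x)+|h_1(x)|\le Ce^{\theta\cdot x+\eps|x|}$ and, uniformly in $x$ as $t\to\infty$,
\begin{align}
\frac{e^{\lambda t}}{A(t)}\PP_x(Q_\cI(t)\in\cdot\,,T>t)&=h(x)\mu+\frac{h_1(x)\mu+h(x)\xi}{t}+O\big(e^{\theta\cdot x+\eps|x|}\,t^{-(1+g)/2+\eps}\big)\label{exp1}\\
&=\frac{e^{\lambda t}}{A(t)}\PP_x(T>t)\,\mu_t+O\big(e^{\theta\cdot x+\eps|x|}\,t^{-g+\eps}\big).\label{exp2}
\end{align}
\item For all $s\ge0$,
\begin{equation}\label{jordan}
\mu\cK_s=e^{-\lambda s}\mu,\qquad\xi\cK_s=e^{-\lambda s}(\xi-\alpha s\mu).
\end{equation}
\item We have $h(x)>0$ if for every $n$ there is $s$ with $\PP_x(T>s,\ Q_i(s)\ge n\text{ for all }i\notin\cU)>0$. Moreover, $h(x)>0$ whenever all coordinates of $x$ are large enough.
\end{enumerate}
\end{proposition}

The reachability condition in (iii) holds for every $x$ with $x_\cS>0$ in case (A4)(a), because $X$ can closely follow a steep line in the direction $\one$. The same is true in case (A4)(b) if every coordinate of $X$ has jumps, because a large amount of work can then arrive in a short time.

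Call an initial law $\nu$ {\it admissible} if $\nu(h)>0$ and $\int e^{\theta\cdot x+\eps|x|}\nu(dx)<\infty$ for some $\eps>0$. For such $\nu$ put
\[
\mu^\nu:=\frac{h\nu}{\nu(h)},\qquad\xi^\nu:=\frac{h_1\nu-\nu(h_1)\mu^\nu}{\nu(h)}.
\]

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}. Let $\nu$ and $\nu'$ be admissible, and let $\eps>0$. The following hold as $t\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item The joint conditional law has the expansion
\[
\PP_\nu\big((Q(0),Q_\cI(t))\in\cdot\mid T>t\big)=\mu^\nu\otimes\mu+\frac{\xi^\nu\otimes\mu+\mu^\nu\otimes\xi}{t}+O\big(t^{-(1+g)/2+\eps}\big),
\]
where $(1+g)/2>1$.
\item The speed of convergence is exactly $1/t$, with a constant that does not depend on $\nu$:
\[
t\,\big\|\PP_\nu(Q_\cI(t)\in\cdot\mid T>t)-\mu\big\|\longrightarrow\|\xi\|\ \ge\ \frac{2\alpha}{e\lambda}.
\]
\item The initial law is forgotten faster than the limit is approached:
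\[
\big\|\PP_\nu(Q_\cI(t)\in\cdot\mid T>t)-\PP_{\nu'}(Q_\cI(t)\in\cdot\mid T>t)\big\|=O(t^{-g+\eps}).
\]
\item We have $\PP_\nu(T>t)\sim\nu(h)\,t^{-\alpha}e^{-\lambda t}$, and $Q(t)/t\to v$ in probability given $T>t$. In particular, the whole network has a Yaglom limit if and only if $\cO$ is empty.
\end{enumerate}
\end{theorem}
\begin{proof}
We may take $\eps$ small. Multiply \eqref{exp1} by $\nu(dx)$. The resulting measure on the product space has total mass $\nu(h)+\nu(h_1)/t+O(t^{-(1+g)/2+\eps})$. This gives the tail of $T$, and division by the total mass gives (i).

Since $\xi^\nu$ has mass zero, the second marginal in (i) yields \eqref{speed}, except for the claim $\xi\ne0$. By \eqref{jordan}, $\xi(\cK_s1)=-\alpha se^{-\lambda s}$. As $0\le\cK_s1\le1$ and $\xi$ has mass zero, $\|\xi\|\ge2\alpha se^{-\lambda s}$. Taking $s=1/\lambda$ proves (ii).

By \eqref{exp2}, both measures in (iii) are within $O(t^{-g+\eps})$ of $\mu_t$.

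Finally, (R2) gives $|Q(t)-vt|\le C(|x|+\sup_{s\le t}|X(s)-ms|)$. So for each $r>0$, by \eqref{tilt},
\[
\PP_x(|Q(t)-vt|>rt,\ T>t)\le Ce^{\theta\cdot x+\eps|x|}e^{-(\lambda+c)t}.
\]
Integrating against $\nu$ completes the proof of (iv).
\end{proof}

\begin{remark}
The proof also identifies $\mu$ and $\xi$. Let $\pi_\cU$ be the stationary law under $\tP$ of the subnetwork $\cU$. Start the subnetwork $\cI$ from the probability measure $\nu_0$ on $\RR_+^\cI$ proportional to $e^{-\theta\cdot x}u(z)\,dz\,\pi_\cU(dy)$. In view of \eqref{tilt}, the definitions \eqref{defmu} below say that for bounded $\varphi$,
\begin{align*}
\mu(\varphi)&=\lim_{t\to\infty}\EE_{\nu_0}[\varphi(Q(t))\mid T>t],\\
\xi(\varphi)&=-\tfrac12\lim_{t\to\infty}\EE_{\nu_0}\big[|z(Q(0))|^2\big(\varphi(Q(t))-\mu(\varphi)\big)\mid T>t\big].
\end{align*}
\end{remark}

\begin{remark}
Theorem~\ref{main} has two consequences for simulation. By (iii), runs from different admissible initial laws agree with each other to a higher order than they agree with $\mu$, so comparing them does not reveal the bias. By (i), twice the conditional law at time $2t$ minus the one at time $t$ approximates $\mu$ with error $o(1/t)$.
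\end{remark}

\section{Proof of Proposition \ref{expansion}}\label{proofs}
We first prove that $g>1$. The next three steps compare the tilted network with killed Brownian motion on a single time scale. The last two steps iterate this comparison and assemble the expansion.

\paragraph{Step 1: the spectral gap}
The inequality $p_2\ge p+1$ is a direct consequence of the results of Brascamp and Lieb \cite{BL}. We need it to be strict.

\begin{lemma}\label{gap}
We have $p_2>p+1$.
\end{lemma}
\begin{proof}
Let $k\ge2$. As $K$ is convex, $q_t(\cdot,w)$ is log-concave \cite[Section~6]{BL}. Since $t^\alpha q_t(z,w)\to u(z)u(w)$, the matrix $H:=-2\nabla^2\log u$ is nonnegative definite on $K$. The vectors $b$ with $b\cdot z>0$ on $\overline K\setminus\{0\}$ form a nonempty open set. For each of them, $\log u(z)-b\cdot z$ attains a maximum inside $K$. So the range of $\nabla\log u$ has positive measure, and by Sard's theorem $H\ge cI$ on some ball $B\subset K$.

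Consider the probability measure $\varpi:=u^2e^{-|z|^2/2}dz$. The Brascamp--Lieb inequality (see \cite[Section~2]{BoL} for convex domains) gives, for $f\in C_c^\infty(K)$,
\[
\mathrm{Var}_\varpi f\le\int\nabla f^\top(I+H)^{-1}\nabla f\,d\varpi\le\int|\nabla f|^2d\varpi-c\int_B|\nabla f|^2d\varpi.
\]
Since $-\Delta u+z\cdot\nabla u=pu$, integration by parts shows that
\[
\int|\nabla f|^2d\varpi=\int\big(|\nabla(fu)|^2-p(fu)^2\big)e^{-|z|^2/2}dz.
\]
The function $u_2:=|z|^{p_2}e_2(z/|z|)$ satisfies $-\Delta u_2+z\cdot\nabla u_2=p_2u_2$. It is a limit of functions from $C_c^\infty(K)$ in the Sobolev space $H^1$ with weight $e^{-|z|^2/2}$. Passing to the limit $f=u_2/u$, which has mean zero, we obtain
\[
\int f^2d\varpi\le(p_2-p)\int f^2d\varpi-c\int_B|\nabla f|^2d\varpi.
\]
The last integral is positive, because $f$ is real analytic and not constant.
\end{proof}

\paragraph{Step 2: the free process in the cone}
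Let $Z(t):=z+\Sigma^{-1/2}(X_\cB(t)+GX_\cU(t))$. By \eqref{algebra}, under $\tP$ this is a L\'evy process with centred increments and identity covariance. Let $N_t$ be the heat semigroup on $\RR^k$. The central limit theorem in total variation \cite[Theorem~19.5]{BR}, which requires a third moment and an absolutely continuous component, gives
\begin{equation}\label{clt}
\|\tP_z(Z(t)\in\cdot)-N_t(z,\cdot)\|\le C(1+t)^{-1/2}.
\end{equation}
(For noninteger $t$, condition on the last increment.) Let $n_1,\dots,n_k$ be the unit inward normals of $K$, and put
\[
\delta(z):=\min_in_i\cdot z,\qquad\tau_a:=\inf\{s\ge0:\delta(Z(s))\le a\}.
\]
Estimates related to the next one were obtained for random walks by Varopoulos \cite{Va}.

\begin{lemma}\label{be}
For $t\ge2$, $z\in\RR^k$ and $a\in\RR$,
\[
\|\tP_z(Z(t)\in\cdot\,,\tau_a>t)-q_t(z,\cdot)\|\le C(|a|+\log^2t)/\sqrt t.
\]
\end{lemma}
\begin{proof}
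The minimum of a linear Brownian motion over $[0,t]$ has a density bounded by $t^{-1/2}$. So, for Brownian motion in place of $Z$,
\begin{equation}\label{levels}
\PP_z(\tau_a\le t<\tau_{a'})\le C(a-a')/\sqrt t,\qquad a'<a.
\end{equation}
The sets $\{\delta>a\}$ are translates of $K$. By translation and \eqref{levels} it suffices to treat $a=1$. Write $\sigma:=\tau_1$, fix a Borel function $\phi$ with $|\phi|\le1$, and put $H_r:=N_r\phi-q_r\phi$. Comparison with a half-space gives $|q_r\phi|\le\delta^+/\sqrt r$. In particular, we may assume $\delta(z)>1$.

We claim that on $K$,
\begin{equation}\label{interior}
|\nabla^jH_r|\le Cr^{-1/2}\delta^{1-j},\qquad j=1,2,3.
\end{equation}
Where $\delta\le\sqrt r$, use $|\nabla^jN_r\phi|\le Cr^{-j/2}$ and apply interior estimates for the heat equation to $q_r\phi$ on a parabolic cylinder of radius $\delta/2$. Where $\delta>\sqrt r$, note that $H$, extended by zero to $r\le0$, is a bounded solution of the heat equation in $K$ for all real times. Hence $|\nabla^jH_r|\le C\delta^{-j}$, and \eqref{interior} follows. It also follows that $H_r$ is $Cr^{-1/2}$-Lipschitz on $\RR^k$.

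Let $\mathcal L$ and $\Pi$ be the generator and the jump measure of $Z$. Then
\[
(\mathcal L-\tfrac12\Delta)H_r(z)=\int\big[H_r(z+w)-H_r(z)-w\cdot\nabla H_r(z)-\tfrac12w^\top\nabla^2H_r(z)w\big]\Pi(dw).
\]
For $z\in K$ the integrand is at most $Cr^{-1/2}|w|^3\delta(z)^{-2}$ in absolute value. This follows from Taylor's formula if $|w|\le\delta(z)/2$, and from the Lipschitz bound and \eqref{interior} otherwise. Apply Dynkin's formula to $H_{t-s}(Z(s))$ up to time $\sigma\wedge t'$, and let $t'\uparrow t$. Since $H_r\to0$ uniformly on $\{\delta\ge1\}$ as $r\downarrow0$, we get
\[
\big|\tE_z[H_{t-\sigma}(Z(\sigma));\sigma<t]-H_t(z)\big|\le CI_1,\qquad I_1:=\tE_z\int_0^{\sigma\wedge t}\frac{ds}{\sqrt{t-s}\;\delta(Z(s))^2}.
\]
If $\delta(w)\le1$, then \eqref{clt} gives $|\tE_w\phi(Z(r))-H_r(w)|\le C(1+r)^{-1/2}$. By the strong Markov property at $\sigma$, and by \eqref{clt} at time $t$,
\[
\big|\tE_z[\phi(Z(t));\sigma>t]-q_t\phi(z)\big|\le C(t^{-1/2}+I_1+I_2),\qquad I_2:=\tE_z[(1+t-\sigma)^{-1/2};\sigma\le t].
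\]

It remains to bound $I_1$ and $I_2$. Let $b\ge1$. By \eqref{clt}, from any point of $\{\delta\le b\}$ we have $\sigma\le Cb^2$ with probability at least $1/4$. So the expected time spent in this set before $\sigma$ is at most $Cb^2$. Summing over dyadic $b\le2t$ gives
\begin{equation}\label{green}
\sup_w\tE_w\int_0^{\sigma\wedge t}\delta(Z(s))^{-2}ds\le C\log t.
\end{equation}
Also by \eqref{clt}, $\tP_z(0\le n_i\cdot Z(s)\le b)\le Cb/\sqrt t$ for $s\in[t/2,t]$. For such $s$ and $1\le r\le t/2$ it follows that
\begin{gather}
\tE_z\big[\delta(Z(s))^{-2};\delta(Z(s))>\sqrt r\big]\le C/\sqrt{rt},\label{far}\\
\tP_z\big(\sigma>t-r,\ \delta(Z(s'))\le\sqrt r\text{ for some }s'\in[t-r,t]\big)\le C\sqrt{r/t}.\label{near}
\end{gather}
For \eqref{near} we used that the oscillation of $Z$ on $[t-r,t]$ is independent of $Z(t-r)$ and has mean $O(\sqrt r)$. By \eqref{green}--\eqref{near} and the strong Markov property,
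\[
\tP_z(t-r<\sigma\le t)+\tE_z\int_{t-r}^t1_{\{s<\sigma\}}\delta(Z(s))^{-2}ds\le C\sqrt{r/t}\,\log t.
\]
Thus each dyadic range of $t-s$, or of $t-\sigma$, within $[1,t/2]$ contributes $O(t^{-1/2}\log t)$ to $I_1+I_2$. So does the range above $t/2$, by \eqref{green}. So does the range below $1$, by \eqref{far} and \eqref{near} with $r=1$. There are $O(\log t)$ ranges.
\end{proof}

\paragraph{Step 3: the underloaded stations}
Let $Y$ be the workload of the subnetwork $\cU$, started from $y$. Put
\[
D(t):=\sup_{s\le t}|X(s)-ms|,\qquad\omega(y):=\max_{i\in\cU}\,(R_{\cU\cU}^{-1}y)_i/\ell_i.
\]
On $\RR_+^\cU$ the function $\omega$ is nondecreasing, Lipschitz and comparable to $|y|$. If $\cU$ is empty, we set $\omega=0$ and this step is void.

\begin{lemma}\label{under}
\begin{enumerate}[label=(\roman*)]
\item We have $\omega(Y(t))\le(\omega(y)-t)^++CD(t)$. For each small $c>0$ there are $c',C>0$ with $\tE_ye^{c\omega(Y(t))}\le C(1+e^{c\omega(y)-c't})$. The process $Y$ has a stationary law $\pi_\cU$ that integrates $e^{c\omega}$.
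\item For every $n$, uniformly in $|y|\le\sqrt r$, the laws of $(Z(r),Y(r))$ started from $(z,y)$ and from $(z,0)$ differ by $O(r^{-n})$ in total variation. Moreover, $\|\tP_0(Y(r)\in\cdot)-\pi_\cU\|=O(r^{-n})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the subscript $\cU$ from $R,P,X,m$ and $\ell$.

(i) Let $\bar Y$ be the workload for the input $y+mt=y-R\ell t$. If $y=0$, then $\bar Y=0$. Otherwise, the function $\ell t-\min(t/\omega(y),1)R^{-1}y$ is nondecreasing, and as a regulator it produces the path $(1-t/\omega(y))^+y\ge0$. By minimality, $R^{-1}\bar Y(t)\le(1-t/\omega(y))^+R^{-1}y$. Now (R2) gives the first claim.

Choose $t_1$ with $C\tE D(t_1)<t_1$. For small $c$ we then have
\begin{equation}\label{drift}
\tE_ye^{c\omega(Y(t_1))}\le\rho\,e^{c\omega(y)}+C'\qquad\text{with }\rho<1.
\end{equation}
Iteration gives the moment bound. Since $Y$ is Feller by (R2), the Krylov--Bogoliubov argument gives $\pi_\cU$.

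(ii) Run $Y$ and $Y'$ from $y$ and $0$ with the same netput. We first use the contraction argument of Blanchet and Chen \cite{BC}. Write $Y=X+R\Lambda$ and $Y'=X+R\Lambda'$, so that $\Lambda$ is the regulator plus $R^{-1}y$. By (R1),
\[
\Lambda_i(t)=\max\Big(\Lambda_i(0),\ \sup_{s\le t}\big((P^\top\Lambda)_i(s)-X_i(s)\big)\Big),
\]
and likewise for $\Lambda'$. The event $\{D(r/2)\le r^{2/3}\}$ has probability $1-O(r^{-n})$. On it, by (R2), $\Lambda(s)$ and $\Lambda'(s)$ stay within $Cr^{2/3}$ of $\ell s$ for $s\le r/2$. So for large $r$ all their coordinates increase on each interval $(s_j,s_{j+1}]\subset[0,r/2]$, where $s_j:=jr^{3/4}$. For $t\ge s_{j+1}$, the maximum above therefore equals the supremum over $s_j<s\le t$.

It follows that the vectors $\Delta_j:=(\sup_{t\ge s_j}|\Lambda_i(t)-\Lambda'_i(t)|)_i$ satisfy $\Delta_{j+1}\le P^\top\Delta_j$. Also $|\Delta_0|\le C|y|$. Hence
\[
|Y(t)-Y'(t)|\le\zeta:=e^{-cr^{1/4}}\qquad\text{for all }t\ge r/2.
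\]
In case (A4)(c) the difference is zero, and the first claim of (ii) follows.

In case (A4)(a), on each unit interval the increments of $X$ stay close to the path $s\mapsto3s\one$ with a fixed positive probability. By (R2), both workloads are then at least $2\cdot\one$ at the end of the interval. Except with probability $Ce^{-cr}$, this occurs at a stopping time in $[r/2,r-1]$. During the next $\zeta$ units of time neither process is reflected, except with probability $O(\zeta)$. The unreflected laws of $(Z,Y)$ and $(Z,Y')$ differ by a shift of size at most $\zeta$, and have a Gaussian factor with covariance at least $c\zeta I$. So their distance is $O(\sqrt\zeta)$, and it cannot increase afterwards.

In case (A4)(b) we have $Y'\le Y$ by (R3), so it is enough that $Y$ hits $0$ before time $r$. Choose $\bar m>m$ with $R^{-1}\bar m<0$, and let $X^*(s):=X(s)-\bar ms$. Each coordinate of $X^*$ is a subordinator minus a drift and has negative mean, so it stays nonpositive forever with positive probability. By the Harris inequality for Poisson processes, all coordinates do so simultaneously with some probability $c>0$. By time reversal and the law of large numbers, for $y$ in a bounded set and $t$ large, the event
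\[
X^*(t)\le X^*(s)\text{ for all }s\le t,\qquad y+X^*(t)\le0
\]
has probability at least $c/2$. Let $L^*$ be the coordinatewise regulator of $y+X^*$. The function $R^{-1}(L^*(s)-\bar ms)$ is nondecreasing. As a regulator for $y+X$ it produces $y+X^*+L^*\ge0$, which vanishes at time $t$ on this event. By minimality $R^{-1}Y(t)\le0$, so $Y(t)=0$. Together with \eqref{drift}, this shows that $Y$ avoids $0$ up to time $r$ with probability at most $Ce^{c\omega(y)-c'r}$; see \cite[Chapter~15]{MT}.

The last claim follows by integrating the first one against $\pi_\cU$.
\end{proof}

\paragraph{Step 4: comparison on one scale}
Until the overloaded stations are restored in Step~6, $Q$ and $M$ refer to the subnetwork $\cI$. The coordinates $x=(z,y)$ embed $\RR_+^\cI$ in $E:=\RR^k\times\RR_+^\cU$. Define kernels on $E$ by
\[
\cP_t\phi(x):=\tE_x[M_t\phi(Q(t))],\qquad\bar\cP_t(x;dz',dy'):=q_t(z,z')\,dz'\,\pi_\cU(dy'),
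\]
with $\cP_t(x,\cdot):=0$ for $x\notin\RR_+^\cI$. Fix $0<\eps<(g-1)/4$, and put
\[
\eta:=\tfrac12-\eps,\qquad w_t(z):=1+|z|/\sqrt t,\qquad\Omega(y):=e^{c_0\omega(y)}.
\]

\begin{lemma}\label{onescale}
Let $c_0>0$ be small enough, depending on $\eps$. Fix $n\in\RR$ and let $F_t(x):=\Omega(y)w_t(z)^n$. Then, for $t\ge1$ and $0\le s\le t$,
\[
\cP_sF_t\le CF_t,\qquad|\cP_t-\bar\cP_t|F_t\le Ct^{-\eta}F_t.
\]
\end{lemma}
\begin{proof}
By (R3) and the definition of $G$,
\begin{equation}\label{collapse}
Q_\cU\le Y,\qquad z(Q(s))=Z(s)+\Sigma^{-1/2}(R_{\cB\cB}+GR_{\cU\cB})L_\cB(s).
\end{equation}
Together with \eqref{soft}, this shows that $|z'-z|/\sqrt t$ has bounded moments of all orders under $\cP_s(x,\cdot)$. Note that $w_t(z')^n\le w_t(z)^nw_t(z'-z)^{|n|}$. Let $j:=2/\eps$, and take $c_0$ so small that Lemma~\ref{under}(i) applies with $c=2jc_0$. The Cauchy--Schwarz inequality gives
\[
(\cP_sF_t^j(x))^{1/j}\le Cw_t(z)^n\big(1+e^{-cs}\Omega(y)\big),\qquad(\bar\cP_tF_t^j(x))^{1/j}\le Cw_t(z)^n.
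\]
This proves the first claim. It also proves the second one if $t$ is bounded or $|y|>\log^2t$. In the remaining case put $r:=t^{\eps/2}$. By H\"older's inequality it suffices to show that
\begin{equation}\label{tv}
\|\cP_t(x,\cdot)-\bar\cP_t(x,\cdot)\|\le Cr/\sqrt t.
\end{equation}
If $x\notin\RR_+^\cI$, then $\delta(z)\le C|y|$ and \eqref{tv} is clear. Let $x\in\RR_+^\cI$.

By Lemma~\ref{under}(i), outside an event of probability $O(1/t)$ we have $|Y|\le r$ on $[0,t]$, and $Z$ oscillates by at most $r$ on $[t-r,t]$. Off this event we distinguish three cases, with $C_1$ a large constant.
\begin{itemize}
\item If $\tau_{C_1r}>t-r$, then $\Sigma^{1/2}Z-GY>0$ on $[0,t]$. So $(\Sigma^{1/2}Z-GY,Y)$ solves the reflection problem with $L_\cB=0$. Hence $Q(t)$ has coordinates $(Z(t),Y(t))$, and $M_t=1$.
\item If $\tau_{-r}\le t-r$, then \eqref{collapse} and $z(Q(s))\in\overline K$ force $|L_\cB(t)|\ge cr$. So $M_t\le e^{-cr}$.
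\item The remaining case has probability $O(r/\sqrt t)$, by Lemma~\ref{be}.
\end{itemize}
Thus $\cP_t(x,\cdot)$ is within $O(r/\sqrt t)$ of the law of $(Z(t),Y(t))$ restricted to $\{\tau_0>t-r\}$.

Apply the Markov property at time $t-r$. By Lemma~\ref{under}, with an error $O(1/t)$ we may replace $(Z(t),Y(t))$ by $(Z(t-r)+Z',Y')$, where $(Z',Y')$ is an independent copy of $(Z(r),Y(r))$ started from $(0,0)$. By Lemma~\ref{be} we may then replace the restricted law of $Z(t-r)$ by $q_{t-r}(z,\cdot)$.

Adding the drift $w/s$ to a Brownian motion on $[0,s]$ changes its law by at most $C|w|/\sqrt s$. With \eqref{levels}, this gives $\|q_s(z,\cdot-w)-q_s(z,\cdot)\|\le C|w|/\sqrt s$. So we may drop $Z'$ at a cost $O(\sqrt{r/t})$. The same bound, together with the Brownian version of \eqref{near}, gives $\|q_t(z,\cdot)-q_{t-r}(z,\cdot)\|\le C\sqrt{r/t}$. Finally, the law of $Y'$ is within $O(1/t)$ of $\pi_\cU$. This proves \eqref{tv}.
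\end{proof}

\paragraph{Step 5: iteration over scales}
Let $N:=p+4$ and $\beta:=(g-1)/2-2\eps\in(0,\eta)$. We treat measures and functions in parallel. For $t\ge1$ and a function $F$ on $\RR^k$, we use the following notation.
\begin{itemize}
\item If $f$ is a signed measure on $E$, then $f_s:=f\cP_s$ and $\nm ft:=\int\Omega w_t^Nd|f|$. The measure $\bar f$ is the $z$-marginal of $f$, and $JF:=F(z)\,dz\,\pi_\cU(dy)$.
\item If $f$ is a function on $E$, then $f_s:=\cP_sf$ and $\nm ft:=t^{k/2}\sup|f|w_t^{N+k+1}/\Omega$. The measure $\bar f$ has density $\int f(z,y)\pi_\cU(dy)$, and $JF(z,y):=F(z)$.
\end{itemize}
In both cases $\bar\cP_s$ maps $f$ to $J(q_s\bar f)$, where $q_s\bar f:=\int q_s(z,\cdot)\bar f(dz)$. The norms at scales $s$ and $t$ are equivalent, with constants depending only on $s/t$. We write $\bar f_s$ for $\overline{f_s}$. The definitions and Lemma~\ref{onescale} give
\begin{gather}
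\int w_t^Nd|\bar f|\le C\nm ft,\qquad\nm{J\gamma_t}t\le Ct^{-p/2},\label{n1}\\
\nm{f_s}t\le C\nm ft\quad(s\le t),\qquad\nm{f_t-J(q_t\bar f)}t\le Ct^{-\eta}\nm ft.\label{n2}
\end{gather}
Consequently,
\begin{equation}\label{n3}
|\bar f_s(F)-\bar f(q_sF)|\le Ct^{-\eta}\nm ft\qquad\text{if }|F|\le w_t^N\text{ and }t\le s\le3t.
\end{equation}
We also have the contraction estimate
\begin{equation}\label{n4}
\nm{J(q_s\bar f)}s\le C(t/s)^{(p+g)/2}\nm ft\qquad\text{if }\bar f(u)=0\text{ and }s\ge t.
\end{equation}
To see this, write $q_s\bar f=\int(q_s(z,\cdot)-u(z)\gamma_s)\bar f(dz)$. On $\{|z|\le\sqrt s\}$ use \eqref{smallz}, Brownian scaling and \eqref{n1}. The restriction $f'$ of $f$ to $\{|z|>\sqrt s\}$ contributes at most $C\nm{f'}s\le C(t/s)^{N/2}\nm ft$.

\begin{lemma}\label{iteration}
Let $\nm f1<\infty$. The limit $a(f):=\lim_{t\to\infty}\bar f_t(u)$ exists, and for $t\ge1$,
\begin{align}
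|a(f)-\bar f(u)|&\le Ct^{p/2-\eta}\nm ft,\label{i1}\\
\nm{f_t-a(f)J\gamma_t}t&\le Ct^{-p/2-\eta}\nm f1.\label{i2}
\end{align}
If $a(f)=0$, then $b(f):=\lim_{t\to\infty}\bar f_t(|z|^2u)$ exists, and
\begin{align}
\nm{f_t}t&\le Ct^{-(p+g)/2+\eps}\nm f1,\label{i3}\\
\big|(2t)^\alpha\bar f_t(\gamma_t)+b(f)/(4t)\big|&\le Ct^{-1-\beta}\nm f1.\label{i4}
\end{align}
Both limits are bounded, and are attained uniformly, for $\nm f1\le1$.
\end{lemma}
\begin{proof}
Put $a_t:=\bar f_t(u)$, $r_t:=f_t-a_tJ\gamma_t$, $\rho_t:=t^{p/2}\nm{r_t}t$ and $\sigma_t:=|a_t|+\rho_t$. Then $\bar r_t(u)=0$, and $\sigma_t$ is comparable to $t^{p/2}\nm{f_t}t$. Let $B\ge2$ and $s:=(B-1)t$. By \eqref{n2} and \eqref{caloric},
\[
f_{Bt}=a_tJ\gamma_{Bt}+J(q_s\bar r_t)+f',\qquad\nm{f'}{Bt}\le C_Bt^{-\eta}\nm{f_t}t,
\]
with $C_B$ locally bounded in $B$. The integral of $u$ against $q_s\bar r_t$ vanishes. Hence \eqref{n4} gives
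\begin{equation}\label{rec}
|a_{Bt}-a_t|\le C_Bt^{-\eta}\sigma_t,\qquad\rho_{Bt}\le CB^{-g/2}\rho_t+C_Bt^{-\eta}\sigma_t,
\end{equation}
where $C$ does not depend on $B$. Fix $B$ so that $CB^{-g/2}\le B^{-g/2+\eps}$. Then $\sigma_{Bt}\le(1+Ct^{-\eta})\sigma_t$. Starting the recursion in $[t_0,Bt_0]$, where \eqref{n2} applies, we get
\[
\sigma_t\le Ct_0^{p/2}\nm f{t_0},\qquad t\ge t_0\ge1.
\]
Any $t'\ge2t$ is reached from $t$ by steps with ratios in $[2,4]$. So the first inequality in \eqref{rec} shows that $a_t$ converges and that $|a(f)-a_t|\le Ct^{-\eta}t_0^{p/2}\nm f{t_0}$. Taking $t_0=t$ and using \eqref{n3} gives \eqref{i1}. Taking $t_0=1$ gives $\rho_{Bt}\le B^{-g/2+\eps}\rho_t+Ct^{-\eta}\nm f1$. As $g/2-\eps>\eta$ by Lemma~\ref{gap}, we obtain $\rho_t\le Ct^{-\eta}\nm f1$, and \eqref{i2} follows.

Now let $a(f)=0$ and $\nm f1\le1$. Since $a(f_t)=a(f)$, inequality \eqref{i1} applied to $f_t$ gives $|a_t|\le Ct^{-\eta}\sigma_t$. So $\sigma_t\le2\rho_t$ for large $t$, and \eqref{rec} becomes $\rho_{Bt}\le(B^{-g/2+\eps}+Ct^{-\eta})\rho_t$. This proves \eqref{i3}, and also $|a_t|\le Ct^{-1-\beta}$.

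Let $U_t:=(|z|^2-2\alpha t)u$ and $b_t:=\bar f_t(U_t)$. By \eqref{caloric}, $q_sU_{t+s}=U_t$. For $2t\le t'\le4t$, \eqref{n3} and \eqref{i3} give
\[
|b_{t'}-b_t|\le Ct^{p/2+1-\eta}\nm{f_t}t\le Ct^{-\beta}.
\]
These bounds are summable over dyadic scales because $g>1$. As $ta_t=O(t^{-\beta})$, the limit $b(f)$ exists and $b_t=b(f)+O(t^{-\beta})$.

To prove \eqref{i4}, fix $t$ and define, for $1\le s\le t$,
\[
F_s:=(2t)^\alpha\gamma_{2t-s}-u+\frac{U_s}{4t}
=u\Big[\Big(1-\frac s{2t}\Big)^{-\alpha}e^{-|z|^2/(4t-2s)}-1-\frac{\alpha s}{2t}+\frac{|z|^2}{4t}\Big].
\]
Then $q_sF_{2s}=F_s$ for $2s\le t$, and Taylor's formula gives $|F_s|\le Ct^{-2}s^{p/2+2}w_s^N$. By \eqref{n3} and \eqref{i3},
\[
|\bar f_{2s}(F_{2s})-\bar f_s(F_s)|\le Ct^{-2}s^{1-\beta}.
\]
Sum over $s=t/2,t/4,\dots$, down to the value in $[1,2)$, at which $\bar f_s(F_s)=O(t^{-2})$. We get
\[
(2t)^\alpha\bar f_t(\gamma_t)-a_t+\frac{b_t}{4t}=\bar f_t(F_t)=O(t^{-1-\beta}),
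\]
which proves \eqref{i4}.
\end{proof}

\paragraph{Step 6: conclusion}
We begin by choosing reference elements. The functional $a$ is linear and positive, and its definition does not involve $\eps$. Let $x_*$ have $\cB$-part $n\one$ and $\cU$-part $0$. For large $n$, \eqref{i1} with $t=n^2$ gives
\[
a(\delta_{x_*})=cn^p+O(n^{p-2\eta})>0,\qquad a(1_{\{|z|\le n\}})=c'n^{p+k}+O(n^{p+k-2\eta})>0.
\]
For a function $\phi$, the value $a(\phi)$ depends only on the restriction of $\phi$ to $\RR_+^\cI$. So we can choose $c_*>0$ such that the function $\phi_*:=c_*e^{-\theta\cdot x}$ on $\RR_+^\cI$, extended by zero, has $a(\phi_*)=1$. Put $\nu_*:=\delta_{x_*}/a(\delta_{x_*})$ and $A(t):=\nu_*\cP_t\phi_*$. Extend $b$ linearly by setting $b(\nu_*)=b(\phi_*)=0$. Then
\begin{equation}\label{shift}
a(f_s)=a(f),\qquad b(f_s)=b(f)+2\alpha s\,a(f).
\end{equation}
Indeed, $b(f_s-f)$ is the limit of $\bar f_{t+s}(|z|^2u)-\bar f_t(|z|^2u)$, while $\bar f_t(|z|^2u)/t\to2\alpha a(f)$ by \eqref{i2}. Ces\`aro averaging gives the claim.

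Next we pair a measure $\chi$ with a function $\phi$, where $\nm\chi1,\nm\phi1\le1$. We have $\chi\cP_{2t}\phi=\chi_t(\phi_t)$, and the pairing satisfies $|\chi(\phi)|\le t^{-k/2}\nm\chi t\nm\phi t$. By \eqref{i2}, $A(t)=t^{-\alpha}(1+O(t^{-\eta}))$. If $a(\chi)=0$, then \eqref{i2}--\eqref{i4} give
\[
\chi\cP_{2t}\phi_*=\bar\chi_t(\gamma_t)+O(t^{-\alpha-1-\beta})=A(2t)\Big(-\frac{b(\chi)}{4t}+O(t^{-1-\beta})\Big).
\]
The same formula holds for $\nu_*\cP_{2t}\phi$ if $a(\phi)=0$. If $a(\chi)=a(\phi)=0$, then $\chi\cP_{2t}\phi=O(t^{-\alpha-g+2\eps})$ by \eqref{i3}. By bilinearity, for general $\chi$ and $\phi$,
\begin{align}
\frac{\chi\cP_t\phi}{A(t)}&=a(\chi)a(\phi)-\frac{b(\chi)a(\phi)+a(\chi)b(\phi)}{2t}+O\big(t^{-1-\beta}\nm\chi1\nm\phi1\big),\label{bil1}\\
\frac{\chi\cP_t\phi}{A(t)}&=\frac{\chi\cP_t\phi_*}{A(t)}\cdot\frac{\nu_*\cP_t\phi}{A(t)}+O\big(t^{-g+2\eps}\nm\chi1\nm\phi1\big).\label{bil2}
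\end{align}
For \eqref{bil2}, note that the difference of the two main terms is unchanged when multiples of $\nu_*$ and $\phi_*$ are added to $\chi$ and $\phi$. So we may assume $a(\chi)=a(\phi)=0$, in which case the product is $O(t^{-2})$.

For bounded $\varphi$ on $\RR_+^\cI$ define
\begin{equation}\label{defmu}
\mu(\varphi):=a(\varphi\phi_*),\qquad\xi(\varphi):=-\tfrac12b(\varphi\phi_*).
\end{equation}
These are limits of finite measures, uniformly over $|\varphi|\le1$. So $\mu$ is a probability measure and $\xi$ is a finite signed measure of mass zero. By \eqref{tilt}, $\phi_*\cK_s\varphi=e^{-\lambda s}\cP_s(\varphi\phi_*)$. Hence \eqref{shift} proves part (ii) of the proposition.

We now return to the full network, started from $x\in\RR_+^d$. Put $\chi^s:=\tE_x[M_s;Q_\cI(s)\in\cdot\,]$. By (R2) and (R3), $Q_i(r)\ge v_ir-CD(r)$. So, uniformly in $x$, the probability that some overloaded station is empty at some time $r\ge s$ is at most $Ce^{-cs}$. Off this event, $Q_\cI$ and the multiplicative functional $M$ evolve after time $s$ as in the subnetwork $\cI$ restarted from $Q_\cI(s)$.

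By (R3), both $Q_\cI$ and the restarted process are dominated by the subnetwork $\cI$ started from $x_\cI$. Hence at time $r$ they have size at most $C(|x_\cI|+r+D(r))$, and their $\cU$-parts are at most $Y(r)$. Take $c_0$ so small that $\Omega(y)(1+|x_\cI|)^N\le Ce^{\eps|x_\cI|}$. Lemma~\ref{under}(i) and the Cauchy--Schwarz inequality then give, for $t\ge s$ and $0\le r\le1$,
\begin{equation}\label{over}
\|\chi^t-\chi^s\cP_{t-s}\|\le Ce^{-cs},\quad\nm{\chi^s}1\le C(1+s)^Ne^{\eps|x_\cI|},\quad\nm{\chi^{s+r}-\chi^s\cP_r}1\le Ce^{\eps|x_\cI|-cs}.
\end{equation}
By \eqref{shift} and \eqref{over}, the limits
\[
V(x):=\lim_{s\to\infty}a(\chi^s),\qquad W(x):=\lim_{s\to\infty}\big(b(\chi^s)-2\alpha s\,a(\chi^s)\big)
\]
exist. They are $O(e^{\eps|x_\cI|})$ and are approached with error $O(e^{\eps|x_\cI|-cs})$.

Take $s:=\log^2t$ and $\phi:=\varphi\phi_*$ with $|\varphi|\le1$. Applying \eqref{bil1} to $\chi^s$ at time $t-s$ gives
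\[
\frac{\chi^t(\phi)}{A(t-s)}=\Big(1-\frac{\alpha s}t\Big)V(x)\mu(\varphi)+\frac{V(x)\xi(\varphi)-\frac12W(x)\mu(\varphi)}{t}+O\big(e^{\eps|x|}t^{-1-\beta+\eps}\big).
\]
Applying it to $\nu_*\cP_s$ and $\phi_*$ gives $A(t)/A(t-s)=1-\alpha s/t+O(t^{-1-\beta+\eps})$. Divide the two relations and use \eqref{tilt}. As $\eps$ is arbitrarily small, we obtain \eqref{exp1} with
\[
h(x):=e^{\theta\cdot x}V(x)/c_*,\qquad h_1(x):=-e^{\theta\cdot x}W(x)/(2c_*).
\]
In the same way, \eqref{bil2} gives \eqref{exp2} with $\mu_t(\varphi):=\nu_*\cP_{t-s}(\varphi\phi_*)/A(t-s)$. With Lemma~\ref{gap}, this proves part (i).

For part (iii), let $x_\cI=x_*$ and let all coordinates of $x_\cO$ tend to infinity. For fixed $s$, the probability that an overloaded station empties before $s$ tends to zero. The moment bounds above then give $a(\chi^s)\to a(\delta_{x_*}\cP_s)=a(\delta_{x_*})>0$. Since $|V(x)-a(\chi^s)|\le Ce^{-cs}$ uniformly in $x_\cO$, there is a state $x'$ with $x'_\cU=0$ and $h(x')>0$. By \eqref{exp1}, $h(x)=\lim_tt^\alpha e^{\lambda t}\PP_x(T>t)$. So $h$ is nondecreasing, by (R3). The Markov property and Fatou's lemma give
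\[
h(x)\ge e^{\lambda s}\,h(x')\,\PP_x(T>s,\ Q(s)\ge x'),
\]
which completes the proof.\hfill$\Box$

\section{Examples}\label{examples}
The first three examples apply Theorem~\ref{main}. The last one shows what can happen without (A2).

\begin{example}[A single queue]
Let $d=1$, and assume (A1) and (A3). Jumps of both signs are allowed. Conditions (A2) and (A4) hold automatically, and $\alpha=3/2$, $g=2$. The stationary law, which is the law of $\sup_sX(s)$, is admissible: it has unbounded support, and its tail is at most $e^{-\vartheta x}$ for any $\vartheta>\theta$ with $\psi(\vartheta)<0$. So we obtain the $1/t$ law of \cite{PV} in total variation, with (A3) in place of the analyticity condition.

If $X$ has no negative jumps, \eqref{jordan} determines $\mu$ and $\xi$. Apply it to $e^{-rx}-1$ and differentiate at $s=0$. The Laplace transforms then satisfy
\[
(\lambda+\psi(-r))\,\tilde\mu(r)=\lambda,\qquad(\lambda+\psi(-r))\,\tilde\xi(r)=\tfrac32(1-\tilde\mu(r)).
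\]
Therefore
\[
\xi=\frac3{2\lambda}\,(\mu-\mu*\mu).
\]
For Brownian motion with drift $-1$ this is three times the difference of the Erlang laws of orders $2$ and $4$, in agreement with \cite{Oc}. The corresponding marginal in the November 2017 version of \cite{PV} agrees with it after multiplication by $\Gamma(-1/2)/\Gamma(-3/2)=-3/2$.
\end{example}

\begin{example}[Stationary queues with simultaneous arrivals]
Let $P=0$, let $\cS$ contain all stations, and let $X(t)+t\one$ be a compound Poisson process. Assume that its jumps have an exchangeable density on $(0,\infty)^d$ with all exponential moments, and that $\EE X(1)<0$. The minimizer $\theta$ is unique, nonzero and symmetric, so $\theta>0$ and $\nabla\psi(\theta)=0$. All stations are balanced, and (A1)--(A4) hold.

The stationary law $\pi$ is that of $(\sup_sX_i(s))_i$. We check that it is admissible. For a nonempty set $\cA$ of stations, let $\theta^\cA$ be $\theta$ with the coordinates outside $\cA$ set to zero. Each $\partial_i\psi$ is strictly increasing in every coordinate, so $\partial_i\psi(r\theta^\cA)<0$ for $r<1$, and thus $\psi(\theta^\cA)<0$. These inequalities persist for $\vartheta=(1+\eps)\theta$ with small $\eps$. By independence of the increments,
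\[
\int e^{\vartheta\cdot x}\pi(dx)\le C\sum_{n\in\mathbb N^d}\EE\exp\Big(\sum_i\vartheta_iX_i(n_i)\Big)\le C\sum_{n\in\mathbb N^d}e^{-c\max_in_i}<\infty.
\]
So Theorem~\ref{main} holds under $\PP_\pi$. For $d=2$ the cone is a wedge of angle $\arccos(-\varrho)$, where $\varrho\in(0,1)$ is the correlation of the two coordinates under $\tP$. Then $\alpha=1+\pi/\arccos(-\varrho)$ varies continuously with $\varrho$, while the speed remains $1/t$.
\end{example}

\begin{example}[The last station of a Brownian tandem]
Let $A_0,\dots,A_d$ be independent Brownian motions with unit variance and drifts $r_0,\dots,r_d$, where $r_0<\min_{i\ge1}r_i$. Let $X_i=A_{i-1}-A_i$, $p_{i,i+1}=1$ and $\cS=\{d\}$. In the variables $\kappa_i=\vartheta_{i+1}-\vartheta_i$, with $\vartheta_0=\vartheta_{d+1}=0$, we must minimize $\sum_{i=0}^d(r_i\kappa_i+\kappa_i^2/2)$ subject to $\sum_i\kappa_i=0$ and $\kappa_i\ge0$ for $i<d$. The solution is $\kappa_i=(w-r_i)^+$ for $i<d$, where $w\in(r_0,r_d)$ solves
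\[
\sum_{i=0}^{d-1}(w-r_i)^+=r_d-w.
\]
Condition (A2) says that no $r_i$ equals $w$. In that case the balanced stations are $d$ and those with $r_i<w$, and all others are underloaded. The cone is the Weyl chamber of $k+1$ ordered particles, so $p=k(k+1)/2$. From every state with $x_d>0$ we get
\[
\PP_x(T>t)\sim h(x)\,t^{-k(k+2)/2}e^{-\lambda t},
\]
and the whole network approaches its Yaglom limit at speed $1/t$.

Here the stationary law need not be admissible. Its first marginal is exponential with rate $r_1-r_0$, which is less than $\theta_1=w-r_0$ when $r_1<w$. Theorem~\ref{main} says nothing about the stationary start in that case.
\end{example}

\begin{example}[Slower convergence at an exceptional drift]\label{ex:slow}
Let $d=2$, $P=0$ and $\cS=\{1,2\}$. Let $X$ be a Brownian motion with unit variances, correlation $\varrho\in(0,1)$ and drift $(-1,-r)$, and fix $x>0$. If $0<r<\varrho$, station~$2$ is overloaded. If $\varrho<r<1/\varrho$, both stations are balanced. Theorem~\ref{main} applies in both ranges.

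At $r=\varrho$ we have $\theta=(1,0)$ and $m=0$, so (A2) fails while the other assumptions hold. Let $p=\pi/\arccos(-\varrho)\in(1,2)$. We show that for some $c>0$,
\begin{equation}\label{slow}
\big\|\PP_x(Q_1(t)\in dy\mid T>t)-ye^{-y}dy\big\|\sim c\,t^{-p/2}.
\end{equation}

Let $f_t(y_1,y_2)$ be the density under $\tP_x$ of $Q(t)$ on $\{T>t\}$, and put $F_t(y):=\int_0^\infty f_t(y,y_2)dy_2$. By \eqref{tilt}, the conditional density of $Q_1(t)$ is proportional to $e^{-y}F_t(y)$. Integrating the forward equation over $y_2$ gives
\begin{equation}\label{ode}
F_t''(y)=\partial_2f_t(y,0)+2\partial_tF_t(y),\qquad F_t(0)=0.
\end{equation}
In \eqref{series} we now have $p_j=jp$ and $\alpha=p+1$. The $e_j$ are sines, so $|e_j|\le j|e_1|$. For fixed $z$ and $t\to\infty$, it follows that $q_t(z,w)/(u(z)\gamma_t(w))\to1$ uniformly while $w/\sqrt t$ stays bounded, and that
\[
q_t(z,w)+t|\partial_tq_t(z,w)|\le Ct^{-1-p}u(w)e^{-|w|^2/4t}.
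\]
In the original coordinates, $u$ is comparable to $y_1y_2(y_1+y_2)^{p-2}\le y_1y_2^{p-1}$. By dominated convergence, there are $c_1,c_2>0$ such that
\[
F_t'(0)\sim c_1t^{-1-p/2},\qquad|\partial_tF_t(y)|\le Cy\,t^{-2-p/2},\qquad t^{1+p}\partial_2f_t(y,0)\to c_2y^{p-1},
\]
and the last expression is bounded by $Cy^{p-1}$. Integrate \eqref{ode} twice and use $p<2$. This gives, with $c_3>0$,
\[
F_t(y)/F_t'(0)=y+c_3t^{-p/2}y^{p+1}+o(t^{-p/2})\qquad\text{in }L^1(e^{-y}dy).
\]
After normalization, the conditional density is
\[
ye^{-y}+c_3t^{-p/2}\big(y^p-\Gamma(p+2)\big)ye^{-y}+o(t^{-p/2})\qquad\text{in }L^1(dy),
\]
which proves \eqref{slow}. As $\varrho$ runs through $(0,1)$, the exponent $p/2$ takes every value in $(1/2,1)$.

We do not know whether the $1/t$ law can fail when (A2) is violated only through $\kappa_i=0$. The Brownian approximation should then be obliquely reflected on some faces of $K$, and Lemma~\ref{gap} no longer applies.
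\end{example}

\end{document}
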